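# Pyramidal traveling salesman problem with an unknown node numbering

Claude

*Autonomous unpublished manuscript*

**Scope and purpose**

Sufficient conditions for a traveling salesman problem to have a pyramidal optimal tour refer to a numbering of the nodes, and they usually fail when the nodes are listed in another order. Methods for recovering a suitable numbering have been found one class at a time. This paper gives a single method that serves every hereditary condition, provided that ties among the costs are limited. The method is then used to enlarge the polynomially testable and solvable class of Baki and Kabadi.

**Abstract**

Baki and Kabadi gave a polynomially testable property $P$ under which the traveling salesman problem (TSP), with a given numbering, has a pyramidal optimal tour. Suppose that a matrix satisfies $P$ (with a small correction to its index ranges), or any hereditary sufficient condition, in some *unknown* numbering. We find an optimal tour in $O(n^7)$ time if certain $5\times5$ subproblems have unique optima, which is the case outside finitely many hyperplanes. The time remains polynomial under the weaker assumption of bounded degeneracy. With no assumption on ties, we decide in polynomial time whether some numbering satisfies their property $P_1$, and likewise for the asymmetric Demidenko condition. This settles their open problem. We obtain a polynomially testable and solvable class that contains $P$ in the given numbering, $P$ in any numbering of bounded degeneracy, and $P_1$ in any numbering. It also contains matrices that satisfy no hereditary sufficient condition in any numbering.

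*Keywords:* Traveling salesman problem; Pyramidal tour; Hereditary property; Permuted matrix; Polynomial algorithm

## 1. Introduction

Let $C$ be an $n\times n$ cost matrix, not necessarily symmetric, on a node set $N$. The TSP asks for a directed cycle of least cost through all the nodes. Once the nodes are numbered $1,\dots,n$, a tour is called *pyramidal* if it goes from $1$ to $n$ through increasing nodes and returns through decreasing ones. A best pyramidal tour can be computed in $O(n^2)$ time. Thus every condition that guarantees a pyramidal optimal tour gives a solvable case of this NP-hard problem; see the surveys [4, 11].

A classical condition of this kind is due to Demidenko [9]. Baki and Kabadi [2] introduced hereditary matrix properties and extended the Demidenko condition, first to a property $P_1$ and finally to a property $P$. Their main result [2, Theorem 7] is that the polynomially testable property $P$ guarantees a pyramidal optimal tour. Appendix A states these conditions, together with the correction to $P$ that we use throughout. Later work includes another asymmetric class of Baki [1] and the classification of symmetric four-point conditions [8].

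All these conditions depend on the numbering. It was asked in [2, Section 3] whether a numbering satisfying $P_1$, or even the Demidenko condition, can be found in polynomial time. The closest result known to us is that of Çela, Deineko and Woeginger [5], who recognize permuted *symmetric* Demidenko matrices in $O(n^4)$ time. Earlier algorithms, reviewed there, treat the subclasses of Monge, Supnick, Kalmanson and anti-Robinson matrices. Each relies on the particular inequalities of its class.

In this paper we show that, when ties are limited, heredity alone makes it unnecessary to know the numbering. Our results are as follows.

1. If $C$ satisfies any hereditary sufficient condition in some numbering and is *tie-free* (Definition 3), an optimal tour can be found in $O(n^7)$ time. If instead that numbering has *degeneracy* at most a fixed $d$, the time is $O(n^{4d+7})$. The condition itself need not be known or testable.
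2. There is a polynomially testable optimality certificate that properly generalizes $P$, even for a given numbering.
3. Permuted $P_1$ matrices and permuted asymmetric Demidenko matrices can be recognized in polynomial time, with arbitrary ties.

Section 2 contains definitions and two basic lemmas. Sections 3, 4 and 5 prove the three results in turn. Section 6 combines them in Theorem 6, which properly extends the main theorem of [2].

## 2. Notation, definitions and preliminary results

A *numbering* is a linear order on $N$. When one is fixed, we name the nodes by their positions. We assume that $n\ge5$ and $C(i,i)=0$. Running times count arithmetic operations. For a matrix $A$, let $A(E)$ be the cost of an arc set $E$, let $\operatorname{opt}(A)$ be the least cost of a tour, and let
$$I(u,k,v)=A(u,k)+A(k,v)-A(u,v)$$
be the cost of inserting $k$ in the arc $(u,v)$.

**Definition 1.** Let $2\le l\le k\le n-1$, $a,v<l$ and $r,s>k$. Suppose that $a\ne v$ unless $l=2$, and that $r\neq s$ unless $k=n-1$. The matrix with rows $a,l,\dots,k,r$ and columns $v,l,\dots,k,s$ is a *minor* of $C$. Its first and last nodes are its *poles*, and $\{l,\dots,k\}$ is its *interior*. It is an *upper minor* if $l=2$ and $k<n-1$, and a *lower minor* if $l>2$ and $k=n-1$.

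The bottom pole stands for a path from $v$ to $a$ through the nodes below $l$. The top pole stands for a path from $s$ to $r$ through the nodes above $k$. A minor of a minor is a minor, and every minor arises by taking at most one upper and one lower minor. Hence a property is *hereditary* in the sense of [2] when it passes to all minors.

**Definition 2.** A matrix satisfies *property $H$* if each of its minors, including itself, has a pyramidal optimal tour.

Property $H$ is the weakest hereditary sufficient condition for a pyramidal optimal tour. The next lemma is implicit in [2]. We prove it using the exchanges of that paper.

**Lemma 1.** *Property $P$ implies property $H$.*

**Proof.** Let $A$ be an $m\times m$ matrix satisfying $P$. We use induction on $m$, the case $m\le3$ being trivial. By symmetry, assume that the first alternative in the definition of $P$ holds.

Consider a tour $\tau$ in which $m-1$ and $m$ are not adjacent. After transposing if necessary, $\tau$ contains $a\to m\to b$ with $a<b<m-1$.

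If $Q^2_{a,b}$ holds, let $\tau$ contain $u\to m-1\to v$. Removing $m-1$ and $m$ leaves paths from $v$ to $a$ and from $b$ to $u$. By $Q^2_{a,b}$, they can be rejoined at no extra cost with $m-1$ and $m$ adjacent.

If $Q^1_{a,b}$ holds, delete $m-1,\dots,b+1$ in turn, each time joining the two neighbours of the deleted node. The joining arcs form an admissible sequence, so at least $d_{a,b}$ is saved. This pays for reinserting the nodes, either in decreasing order between $m$ and $b$ or in increasing order between $a$ and $m$.

In both cases the new tour costs no more, has $m-1$ adjacent to $m$, and keeps every arc of $\tau$ with both ends at most $b$.

Now let $B$ be a minor with interior $\{l,\dots,k\}$, where we may assume $l<k$. If $k<m-1$, then $B$ is a minor of an upper minor, and induction applies. Let $k=m-1$. Take an optimal tour of $B$ and expand its bottom pole into a path. The larger neighbour of $m$ is at least $l$, so the exchange above preserves this path. Therefore $B$ has an optimal tour with $m-1$ adjacent to $m$. Contracting the arc between them gives a minor with interior $\{l,\dots,m-2\}$. That minor has a pyramidal optimal tour, which expands to one for $B$. □

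A family $\mathcal F$ of subsets of $N$ *covers* a numbering if it contains all its nonempty initial segments. We use the recursion of Held and Karp [10] restricted to a set family, a familiar device (see, e.g., [7]).

**Lemma 2.** *In $O(|\mathcal F|n^3)$ time one can compute a value $U(\mathcal F)$ that is at most the cost of every tour that is pyramidal in a numbering covered by $\mathcal F$. If the value is finite, a tour of that cost is also obtained.*

**Proof.** For $S\in\mathcal F$, put $f(S,i,i)=0$ if $S=\{i\}$, and $f(S,i,i)=\infty$ otherwise. For distinct $i,j\in S$, let $f(S,i,j)$ be the least of the numbers
$$C(i,i')+f(S\setminus\{i\},i',j),\qquad f(S\setminus\{j\},i,j')+C(j',j).$$
Here sets outside $\mathcal F$ have value $\infty$. A finite value $f(S,i,j)$ is the cost of a path from $i$ to $j$ with node set $S$. Put $U(\mathcal F)=\min_{i\ne j}\{f(N,i,j)+C(j,i)\}$. In a pyramidal tour each proper initial segment spans a subpath, and the next node is adjacent to an end of that subpath. Hence the recursion accounts for all the tours in question. □

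## 3. An extension of hereditary conditions to unknown numberings

Let $w=(x,y,z)$ be an ordered triple of distinct nodes, and let $a,v,r,s$ be four further distinct nodes. Write $M(w;a,v;r,s)$ for the matrix with rows $a,x,y,z,r$ and columns $v,x,y,z,s$. It is a minor in every numbering in which $x,y,z$ are consecutive, $a,v$ precede them and $r,s$ follow them.

**Lemma 3.** *The matrices $M(w;a,v;r,s)$ and $M(w;r,s;a,v)$ have the same tours, regarded as arc sets of $C$. No tour is pyramidal in both.*

**Proof.** In either matrix a tour consists of two disjoint paths, from $a$ to $s$ and from $r$ to $v$, whose inner nodes together are $x,y,z$. It is pyramidal in the first matrix when the first path follows the order $x,y,z$ and the second follows the reverse order. In the second matrix these requirements are interchanged. One of the paths has at least two inner nodes, and it cannot follow both orders. □

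**Definition 3.**

(i) $C$ is *tie-free* if every matrix $M(w;a,v;r,s)$ has a unique optimal tour.

(ii) A set $X$ disjoint from $w$ is *neutral* for $w$ if $M(w;a,v;r,s)$ has a pyramidal optimal tour for all distinct $a,v,r,s\in X$.

(iii) The *degeneracy* of a numbering is the least $d\ge1$ such that no triple $(k,k+1,k+2)$ has a neutral set with $d+1$ nodes before the triple and $d+1$ nodes after it.

By Lemma 3, a tie-free matrix has no neutral set of four nodes, so all its numberings have degeneracy 1.

**Observation 1.** Distinct tours of $M(w;a,v;r,s)$ have distinct sets of undirected edges. Hence the matrices that are not tie-free lie in finitely many hyperplanes, none of which contains all symmetric matrices. On the other hand, $H$ holds in a neighbourhood of the matrix $C(i,j)=|i-j|$, in whose minors the optimal tours are exactly the pyramidal ones. Thus the matrices with property $H$ form a set of positive measure, and almost all of them are tie-free.

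**Theorem 1.** *Fix $d\geq1$. In $O(n^{4d+7})$ time one can construct a family $\mathcal F_d$ of $O(n^{2d+4})$ sets that covers every numbering of degeneracy at most $d$ in which $C$ satisfies $H$. If such a numbering exists, an optimal tour can be found within the same time.*

**Proof.** A *state* is a pair $(S,w)$, where $S$ is a set of nodes disjoint from the triple $w$. Let $T$ be the set of remaining nodes. Call the state *good* if

(a) $M(w;a,v;r,s)$ has a pyramidal optimal tour for all distinct $a,v\in S$ and distinct $r,s\in T$, and

(b) no neutral set for $w$ has $d+1$ nodes in $S$ and $d+1$ nodes in $T$.

This can be tested in $O(n^{2d+2})$ time.

Fix $w$. Suppose that the sets $S$ with $(S,w)$ good *shatter* a set $X$ of $2d+2$ nodes, that is, every subset of $X$ has the form $S\cap X$. For any distinct $a,v,r,s\in X$, some good state has $S\cap X=\{a,v\}$. By (a), $X$ is neutral. But some good state has $|S\cap X|=d+1$, contrary to (b).

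By the Sauer–Shelah lemma [13, 14], a family of subsets of an $n$-set that shatters no set of size $t+1$ has at most $\sum_{i\le t}\binom ni$ members. So there are $O(n^{2d+1})$ good states for each $w$, and $O(n^{2d+4})$ in all.

Start from the states with $S=\emptyset$. From each good state $(S,(x,y,z))$ reached, test the *successors* $(S\cup\{x\},(y,z,z'))$ with $z'\in T$, and keep the good ones. The time is $O(n^{2d+4}\cdot n\cdot n^{2d+2})$. For each good state reached, put the sets $S$, $S\cup\{x\}$, $S\cup\{x,y\}$ and $S\cup\{x,y,z\}$ in $\mathcal F_d$.

In a numbering as in the statement, the states
$$(\{1,\dots,k\},(k+1,k+2,k+3)),\qquad 0\le k\le n-3, \tag{1}$$
are good, and each is a successor of the previous one. Hence the numbering is covered, and Lemma 2 gives an optimal tour. □

In the absence of ties, states can be eliminated by pairwise comparison instead of being tested.

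**Theorem 2.** *If $C$ is tie-free and satisfies $H$ in some numbering, then an optimal tour can be found in $O(n^7)$ time without knowledge of the numbering.*

**Proof.** Fix such a numbering and call the states (1) *true*. Call two sets $S,S'$ of equal size *close* if $|S\setminus S'|=1$.

Let $(S,w)$ and $(S',w)$ be states with $|S|=|S'|$ and $|S\setminus S'|\ge2$. Choose distinct $a,v\in S\setminus S'$ and distinct $r,s\in S'\setminus S$. If the optimal tour of $M(w;a,v;r,s)$ is pyramidal, discard $S'$; otherwise discard $S$. By Lemma 3 and uniqueness, this never discards a true state. The comparison takes $O(n)$ time.

We need two facts about a family of pairwise close sets. Write two members as $K\cup\{e\}$ and $K\cup\{f\}$. Every other member contains $K$ or lies in $K\cup\{e,f\}$, and other members of these two kinds are not close to each other. So, after complementing if necessary, all members are obtained by adding one element to a common set $K$. First, it follows that there are at most $n$ members. Second, a new set close to three members is close to all of them. Indeed, if it missed an element of $K$, it would contain the rest of $K$ and three further elements, and would be too large.

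Generate successors in order of $|S|$, starting from $S=\emptyset$. For each size and each triple, maintain a list of pairwise close sets. A list receives at most $n^2$ candidates, since a predecessor's triple can be chosen in at most $n$ ways and has at most $n$ surviving sets. Merge duplicate candidates by radix sorting, keeping their links to predecessors.

Check each candidate against three members of the list, or against all if there are fewer. If it is close to these, add it. Otherwise make the comparison above, and repeat if the candidate survives. Every comparison discards a set, so the amortized time is $O(n)$ per candidate. There are $O(n^4)$ lists. The total time is therefore $O(n^7)$, and all true states survive.

Finally, run the recursion of Lemma 2 along the $O(n^6)$ links. At a state $(S,(x,y,z))$ we need only paths on $S\cup\{x,y,z\}$ with $z$ at one end. This requires $O(n)$ values per state and $O(n)$ work per link. Every tour that is pyramidal in the fixed numbering is accounted for. □

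By Lemma 1, both theorems apply to $P$. They do not, however, tell us whether their hypothesis holds. To obtain a testable class we need a certificate that the tour found is optimal.

## 4. A generalization of property $P$

We define a lower bound $L(\mathcal F)$ that refers to no numbering. It follows the exchanges of Lemma 1 while remembering only three arcs of the tour, in the spirit of state-space relaxation [6].

Let $\mathcal J=\{S\setminus S':S,S'\in\mathcal F\}$. A *frame* consists of a nonempty interior $J\in\mathcal J$ and two poles. Each pole is given a row index and a column index outside $J$. The cost of an arc is the entry of $C$ in the row of its tail and the column of its head. Every minor in a covered numbering is a frame. The matrix $C$ itself is a frame with poles $x,y$ whenever $N\setminus\{x,y\}\in\mathcal J$. We call such a frame a *root*.

Let $A$ be a frame with $|J|\ge2$, let $t$ be a pole, and let $p\in J$ satisfy $J\setminus\{p\}\in\mathcal J$.

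A *view* $V$ is the set of arcs incident with $t$ or $p$ in some tour of $A$. A *repair* takes one of $t,p$ out of the tour, joins its two neighbours, and puts it back immediately before or after the other. The arc between $t$ and $p$ is then contracted to a new pole, which has the column index of that arc's tail and the row index of its head.

The result is a frame $A'$ with interior $J\setminus\{p\}$, in which $V$ has been replaced by a set $G'$ of at most three arcs. Both $A'$ and $G'$ depend only on the view and the repair.

**Definition 4.** Let $G$ be a set of at most three arcs contained in a tour of the frame $A$. If $|J|=1$, put $\lambda(A,G)=\operatorname{opt}(A)$. Otherwise put
$$\lambda(A,G)=\max_{t,p}\ \min_V\ \max_{\text{repairs of }V}\ \{A(V)-A'(G')+\lambda(A',G')\}, \tag{2}$$
where $V$ ranges over the views for which $V\cup G$ is contained in a tour. Let $L(\mathcal F)$ be the largest value of $\lambda(A,\emptyset)$ over all roots $A$. An empty maximum is $-\infty$.

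There are at most $|\mathcal F|^2n^4$ frames, and $O(n^6)$ sets $G$ for each. The right side of (2) has $O(n^5)$ terms. An arc set is contained in a tour exactly when its in- and out-degrees are at most one and it has no cycle that misses a node. So $L(\mathcal F)$ can be computed in time polynomial in $n$ and $|\mathcal F|$.

**Lemma 4.** *Every tour $\tau$ of $A$ containing $G$ costs at least $\lambda(A,G)$. Consequently $L(\mathcal F)\le\operatorname{opt}(C)\le U(\mathcal F)$.*

**Proof.** Use induction on $|J|$, the case $|J|=1$ being clear. Given $t$ and $p$, take the view $V$ from $\tau$. For every repair, $\tau'=(\tau\setminus V)\cup G'$ is a tour of $A'$ containing $G'$. Moreover,
$$A(\tau)=A(V)-A'(G')+A'(\tau')\ge A(V)-A'(G')+\lambda(A',G').\qquad\square$$

**Theorem 3.** *If $\mathcal F$ covers a numbering in which $C$ satisfies $P$, then $L(\mathcal F)=U(\mathcal F)$.*

**Proof.** Lemmas 1 and 2 give $U(\mathcal F)=\operatorname{opt}(C)$. It suffices to show that $\lambda(A,G)\ge\operatorname{opt}(A)$ for every minor $A$ satisfying $P$ and every $G$. We use induction on the order $m$ of $A$. The case $m=3$ holds by definition.

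The recursion is symmetric in the two poles, so assume that the first alternative of $P$ holds. Take $t=m$ and $p=m-1$. For a view $V$, let $\mu(V)$ be the inner maximum in (2). We show that $\mu(V)\ge\operatorname{opt}(A)$.

Suppose first that some repair does not increase the cost of the tour, and let $e$ be the arc it contracts. Then $A(V)-A'(G')\ge A(e)$. The frame $A'$ is an upper minor, so induction gives
$$\mu(V)\ge A(e)+\operatorname{opt}(A')\ge\operatorname{opt}(A).$$
This covers every view in which $t$ and $p$ are adjacent.

In any other view we may assume, after transposing, that $a\to m\to b$ with $a<b<m-1$. Let $u\to m-1\to v$ be the rest of the view. The four repairs are the four pyramidal tours of the matrix in $Q^2_{a,b}$. So if $Q^2_{a,b}$ holds, the preceding argument applies again.

Otherwise $Q^1_{a,b}$ holds. Suppose that its first inequality does. For $b\le k\le m-1$, let $A_k$ be the minor of $A$ with interior $\{2,\dots,k\}$ whose top pole has row $k+1$ and column $m$. Thus $A_{m-1}=A$. Put $V_{m-1}=V$.

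For $k=m-1,\dots,b+1$, repair $V_k$ by putting $k$ immediately after the top pole. This gives $A_{k-1}$ and an arc set $G_{k-1}$. If $k-1>b$, let $V_{k-1}$ attain the minimum in (2) for $(A_{k-1},G_{k-1})$, with $t$ the top pole and $p=k-1$.

Let $u_k\to k\to v_k$ be the arcs at $k$ in $V_k$. Then $G_{k-1}$ consists of $(u_k,v_k)$, the arc from $a$ to the pole, and the arc from the pole to $b$. Each later view lies in a tour together with these three arcs. Hence the sequence $(u_k,v_k)$ is admissible. Repeated use of (2), followed by $Q^1_{a,b}$ and induction, gives
$$\begin{aligned}\mu(V)&\ge\sum_{k=b+1}^{m-1}\{I(u_k,k,v_k)-I(k+1,k,b)+A(k+1,k)\}+\lambda(A_b,G_b)\\&\ge\sum_{k=b+1}^{m-1}A(k+1,k)+\operatorname{opt}(A_b)\ \ge\ \operatorname{opt}(A).\end{aligned}$$

If the second inequality of $Q^1_{a,b}$ holds, put each $k$ immediately before the pole instead. The top pole of $A_k$ then has row $m$ and column $k+1$. The summand becomes $I(u_k,k,v_k)-I(a,k,k+1)+A(k,k+1)$, and the conclusion is the same. □

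The next example shows that the certificate reaches beyond all hereditary conditions.

**Theorem 4.** *Let $C(i,i+1)=-2i$ for $i<n$, and let all other off-diagonal entries lie in $[0,1]$. Then $L(\mathcal F)=U(\mathcal F)$ whenever $\mathcal F$ covers the given numbering. If these other entries are independent and uniform, then, with probability tending to $1$ as $n\to\infty$, $C$ satisfies $H$ in no numbering.*

**Proof.** Let $\tau_0$ be the tour $1\to2\to\dots\to n\to1$. Let $A_k$ be the minor with interior $\{2,\dots,k\}$ whose top pole has row $n$ and column $k+1$.

For $k\geq 3$, repair each view at this pole and $k$ by putting $k$ immediately before the pole. If $k$ is not already there, taking it out saves at least $-2(k-1)-1=1-2k$, and putting it back costs at most $1-2k$. So the repair never increases the cost. Also $\operatorname{opt}(A_2)=C(1,2)+C(2,3)+C(n,1)$. By (2), $L(\mathcal F)\ge C(\tau_0)\ge U(\mathcal F)$, and Lemma 4 gives equality.

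Any other tour omits at least two arcs of $\tau_0$, of negative total cost, and replaces them by nonnegative arcs. So $\tau_0$ is the only optimal tour. In a numbering satisfying $H$, the set $S$ of the first $\lfloor n/2\rfloor$ nodes therefore spans a subpath of $\tau_0$. There are at most $n^4$ choices for $S$ and the triple $w$ that follows it.

Fix $S$ and $w$. Choose $\Omega(n)$ disjoint quadruples with $a,v\in S$ and with $r,s$ outside $S$ and $w$. Choose them so that no chosen node is adjacent on $\tau_0$ to another chosen node or to a node of $w$.

Condition on the entries within $w$. The events that $M(w;a,v;r,s)$ has a pyramidal optimal tour are then independent. This matrix has the same distribution as $M(w;r,s;a,v)$. Its optimum is almost surely unique, since two distinct tours differ in a random entry. By Lemma 3, each event has probability at most $1/2$. Hence some numbering satisfies $H$ with probability at most $n^42^{-\Omega(n)}$. □

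If $\mathcal F$ consists of the initial segments of one numbering, Lemma 2 produces only tours that are pyramidal in it. We thus have the following.

**Corollary 1.** *Let $\mathcal F_0$ be the family of initial segments of the given numbering. Then $L(\mathcal F_0)=U(\mathcal F_0)$ is a polynomially testable sufficient condition for a pyramidal optimal tour, and it properly generalizes $P$.*

## 5. A test for $P_1$ and the Demidenko condition under renumbering

We now allow arbitrary ties. As in [5], we guess the first and last nodes, normalize the matrix, and divide the other nodes into blocks with a Robinson-type order. What has to be added is the treatment of asymmetry and of the sums in $P_1$.

Adding constants to rows and columns changes $I(u,k,v)$ by an amount that depends only on $k$. It therefore preserves both conditions in every numbering. So we may assume that the row and column of the first node are zero. Put $h(y)=C(y,n)+C(n,y)$. The *blocks* are the level sets of $h$ in $\{2,\dots,n-1\}$. The quantities $\delta_k,\alpha_k,\beta_k$ are defined in Appendix A.

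**Lemma 5.** *If $C$ satisfies $P_1$, then $h(2)\ge\dots\ge h(n-1)$. If, in addition, $k-1$ and $k$ lie in a block of at least three nodes, then*
$$C(k-1,k)=C(k,k-1)=\delta_k \tag{3}$$
*and*
$$\begin{aligned}C(y,k-1)&\le C(y,k),&C(k-1,y)&\le C(k,y)&&(y<k-1),\\ C(x,k-1)&\ge C(x,k),&C(k-1,x)&\ge C(k,x)&&(x>k).\end{aligned}\tag{4}$$

**Proof.** For $3\le k\le n-1$, put
$$\phi(y)=C(y,k)-C(y,k-1),\quad\psi(y)=C(k,y)-C(k-1,y),\quad e=C(k-1,k)-C(k,k-1).$$
Part (ii) of $P_1$, applied to the arcs $(k-1,y)$ and $(y,k-1)$, gives
$$\psi(y)+e\ge\phi(x),\qquad\phi(y)\ge\psi(x)+e\qquad(y<k-1,\ x>k). \tag{5}$$
Since $\phi(1)=\psi(1)=0$, we get $\phi(n)\le e$ and $\psi(n)\le-e$. Hence $h(k)-h(k-1)=\phi(n)+\psi(n)\le0$.

If $h(k)=h(k-1)$, then $\phi(n)=e$ and $\psi(n)=-e$. It follows that
$$I(n,k,k-1)=C(k-1,k)=I(k-1,k,1)\ge\delta_k,$$
$$I(k-1,k,n)=C(k,k-1)=I(1,k,k-1)\ge\delta_k.$$
Thus $\alpha_k(n)\le0$ and $\beta_k(n)\le0$. A block of at least three nodes supplies at least two consecutive such indices $k$. Part (i) of $P_1$ forces all these values to vanish. This proves (3) and gives $e=\phi(n)=\psi(n)=0$. Taking $x=n$ and then $y=1$ in (5) proves (4). □

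**Lemma 6.** *Let $C$ satisfy $P_1$. Reorder a block $B$ of at least five nodes so that (4) still holds on $B$ and its first two and last two nodes stay in place. Then $P_1$ still holds. If the Demidenko condition held before, it also still holds.*

**Proof.** Let $q,p\in B$ be consecutive in the new order, with $q$ first. Consider the stretch of the old order whose ends are $q$ and $p$. It contains two consecutive nodes $k-1,k$, of which one is at or before $q$ in the new order and the other is at or after $p$. Let $\theta$ be their common value in (3).

By (4), in either order, the cost of an arc within $B$ does not decrease when one end moves away from the other. The old order gives $C(q,p),C(p,q)\ge\theta$, and the new order gives the reverse inequalities. So both costs equal $\theta$.

Let $u\ne v$ precede $p$ in the new order. We claim that $I(u,p,v)\ge\theta$.

- If $u$ is the later of the two and lies in $B$, then $C(u,p)\ge\theta$ and $C(p,v)\ge C(u,v)$.
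- If $v$ is the later and lies in $B$, then $C(p,v)\ge\theta$ and $C(u,p)\ge C(u,v)$.
- Otherwise both precede $B$, and $I(u,y,v)$ is nondecreasing in $y\in B$ in both orders. One of $q,p$ is at or after $k$ in the old order. Hence $I(u,p,v)=\max\{I(u,q,v),I(u,p,v)\}\ge I(u,k,v)\ge\theta$.

For $x$ after $p$, (4) also gives $I(x,p,q)\le\theta$ and $I(q,p,x)\le\theta$. Let $B$ occupy positions $f,\dots,g$. We have shown that all the new values $\alpha_k(x),\beta_k(x)$ with $f<k\le g$ are nonnegative.

The inequalities and terms at position $k$ depend only on the set of the first $k$ nodes and on the last two of them. So they are unchanged unless $f+2\le k\le g-1$. This settles the Demidenko condition and part (ii) of $P_1$.

For a sum in part (i), drop the terms at positions $f+2,\dots,g-1$, which are nonnegative. What remains is at most two sums over intervals. Each is either an unchanged sum of at least two terms, or a single term at position $f+1$ or $g$. In both cases it is nonnegative. □

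**Theorem 5.** *For an arbitrary matrix $C$, one can decide in polynomial time whether some numbering satisfies $P_1$, and find one if so. The same is true of the Demidenko condition.*

**Proof.** For each choice of first and last node, normalize $C$ and arrange the blocks by decreasing $h$. For a block $B$ of at most four nodes, list all its orders. For a larger block, and for each choice of its first two and last two nodes, list one order satisfying (4) if there is one.

Such an order is found by the usual reduction of Robinson orders to interval constraints [12]. Condition (4) says exactly that the following hold, for both $C$ and $C^T$ and for every threshold $\rho$:

- if $y\in B$, then $\{y\}\cup\{z\in B\setminus\{y\}:C(y,z)\le\rho\}$ is an interval;
- if $y$ precedes $B$, then $\{z\in B:C(y,z)\le\rho\}$ is an initial segment of $B$;
- if $y$ follows $B$, then $\{z\in B:C(y,z)\ge\rho\}$ is an initial segment of $B$.

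There are $O(n^2)$ such sets. Prescribing the four end nodes also amounts to prescribing initial segments. To express these as interval constraints, add a dummy element $*$. Require $B$ to be an interval, and require $D\cup\{*\}$ to be an interval for each prescribed initial segment $D$. The algorithm of Booth and Lueker [3] finds in polynomial time an order in which given sets are intervals, or reports that none exists. Reverse the order if $*$ comes last.

Form every set that consists of the first node, some initial blocks, and an initial segment of a listed order of the next block. Let $\mathcal F_*$ consist of $N$ and these sets, over all choices of first and last node. Its size is polynomial. If a numbering of the required kind exists, apply Lemmas 5 and 6 to its blocks one at a time. This gives such a numbering that is covered by $\mathcal F_*$.

It remains to find one. In part (i) of $P_1$ it suffices to check sums of two or three terms, since every longer sum splits into these. So every inequality of either condition is determined by an initial segment and its last four nodes in order.

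Form a digraph whose vertices are the sets $S\in\mathcal F_*$, each with an ordered list of $\min\{4,|S|\}$ of its nodes designated as the last ones. Keep only the vertices whose inequalities hold. Join two vertices when the second arises from the first by appending a node. The paths from a singleton to $N$ are exactly the covered numberings of the required kind. □

## 6. A common generalization

**Definition 5.** For fixed $d\ge1$, let $\mathcal F=\mathcal F_0\cup\mathcal F_d\cup\mathcal F_*$ be the union of the families constructed for Corollary 1, Theorem 1 and Theorem 5 (for $P_1$). The matrix $C$ satisfies *property $P^*_d$* if $L(\mathcal F)=U(\mathcal F)$.

**Theorem 6.** *For fixed $d\ge1$, property $P^*_d$ can be tested in polynomial time, and when it holds the test returns an optimal tour. It holds in each of the following cases:*

*(i) $C$ satisfies $P$ in the given numbering;*

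*(ii) $C$ satisfies $P$ in some numbering of degeneracy at most $d$, in particular when $C$ is tie-free and satisfies $P$ in some numbering;*

*(iii) $C$ satisfies $P_1$, or the Demidenko condition, in some numbering.*

*For all large $n$ it also holds for some matrices that satisfy neither $P$ nor any hereditary sufficient condition in any numbering.*

**Proof.** The family $\mathcal F$ and both bounds are computable in polynomial time. Equality of the bounds certifies optimality by Lemma 4. Cases (i) and (ii) follow from Theorems 1 and 3. The last assertion follows from Theorem 4 and Lemma 1.

In case (iii), $\mathcal F_*$ covers a numbering satisfying $P_1$. So it suffices to check that $P_1$ implies $P$. For an $m\times m$ matrix,
$$\sum_{k=b+1}^{m-1}I(k+1,k,b)=\sum_{k=b+1}^{m-1}I(m,k,k-1),$$
since both sides are the cost of inserting the path $m-1\to\dots\to b+1$ in the arc $(m,b)$. If there are at least two terms, this is at most $d_{a,b}$ by part (i) of $P_1$. If there is one, the same follows from part (ii), because $v_{b+1}\ne b$. Thus the matrix satisfies every $Q^1_{a,b}$, and so does its transpose. Every inequality of $P_1$ for an upper minor is one for the matrix itself. Induction on $m$ now gives $P$. □

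Two questions remain open. We do not know whether the TSP is polynomially solvable when $P$ or $H$ holds in an unknown numbering of unbounded degeneracy. Nor do we know whether $H$ itself is polynomially testable. The polynomials in Theorems 5 and 6 have large degree, and we have not tried to reduce it.

## Appendix A

For $3\le k<x\le n$, put
$$\delta_k=\min\{I(u,k,v):u,v<k,\ u\ne v\},$$
$$\alpha_k(x)=\delta_k-I(x,k,k-1),\qquad\beta_k(x)=\delta_k-I(k-1,k,x).$$

**Demidenko condition** [9], in the form of [2, Lemma 2]. All $\alpha_k(x)$ and $\beta_k(x)$ are nonnegative.

**Property $P_1$** [2, Definition 6].

(i) For $3\le i<j<x\le n$, both $\sum_{k=i}^j\alpha_k(x)$ and $\sum_{k=i}^j\beta_k(x)$ are nonnegative.

(ii) For $3\le k<x\le n$ and distinct $u,v<k$,
$$I(u,k,v)\ge I(x,k,k-1)\ \text{ if }v\ne k-1,\qquad I(u,k,v)\ge I(k-1,k,x)\ \text{ if }u\ne k-1.$$

**Property $P$** [2, Definition 12]. Let $A$ be an $m\times m$ matrix and let $a<b<m-1$. A sequence of arcs $(u_k,v_k)$, $b<k<m$, is *admissible* if

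- $u_k,v_k<k$, $u_k\ne v_k$, $u_k\ne a$ and $v_k\ne b$;
- $(u_k,v_k)\ne(b,a)$ unless $k=3$;
- for $k<m-1$, $v_{k+1}=k$ implies $u_k=u_{k+1}$, and $u_{k+1}=k$ implies $v_k=v_{k+1}$.

Let $d_{a,b}$ be the least value of $\sum_kI(u_k,k,v_k)$ over admissible sequences. Define two conditions.

$Q^1_{a,b}$: Either $d_{a,b}\ge\sum_{k=b+1}^{m-1}I(k+1,k,b)$ or $d_{a,b}\ge\sum_{k=b+1}^{m-1}I(a,k,k+1)$.

$Q^2_{a,b}$: For all distinct $u,v<m-1$ with $u\ne a$ and $v\ne b$, the matrix with rows $a,u,m-1,m$ and columns $v,b,m-1,m$ has a pyramidal optimal tour.

Every matrix of order at most 3 satisfies $P$. A larger matrix $A$ satisfies $P$ if one of the following holds.

1. For all $a<b<m-1$, each of $A$ and $A^T$ satisfies $Q^1_{a,b}$ or $Q^2_{a,b}$, and every upper minor of $A$ satisfies $P$.
2. The same conditions $Q$ hold with the numbering reversed, and every lower minor of $A$ satisfies $P$.

*Note.* In [2], $d_{a,b}$ is the length of a shortest path in a network whose arcs represent runs of consecutive insertions. The proof there needs this length to be a lower bound on the insertion costs of every tour containing $a\to m\to b$. As we read them, the printed index ranges omit some insertions that do occur, for example that of node 4 in $1\to4\to2\to5\to3\to1$. Once these are restored, every admissible sequence splits into runs of the four types used in [2]. The network value is then at most the $d_{a,b}$ above. So the property stated here includes the corrected property of [2].
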